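\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\POPS}{\mathrm{POPS}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Sharper Bounds for Routing Permutations\\
in Partitioned Optical Passive Stars Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mei and Rizzi proved that $2\lceil d/g\rceil$ slots suffice to route any
permutation offline on a Partitioned Optical Passive Stars (POPS) network made
of $g$ groups of $d$ processors. We show that, for $d\ge g\ge2$, the worst case
is exactly $\lceil 2d/g\rceil$ slots, except possibly when $d\bmod g$ lies in
an interval of length $O(g^{3/4})$ ending at $g/2$. For $g\ge5$ and
$d\ge g^3/8$, the only exception is $d\bmod g=g/2$, which costs exactly one
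more slot. We also give a polynomial-time algorithm that routes every
permutation in $t+O(t^{3/4})$ slots, where $t$ is the optimum for that
permutation.
\end{abstract}

\section{Introduction}

A Partitioned Optical Passive Stars network $\POPS(d,g)$ \cite{pops} has $n=dg$
processors, divided into $g$ groups of size $d$. For every ordered pair $(a,b)$
of groups, possibly equal, an optical coupler carries signals from the
processors of $a$ to those of $b$. We call this coupler the \emph{arc} $(a,b)$,
with \emph{tail} $a$. Time is divided into \emph{slots}. In one slot:
\begin{itemize}
\item a processor may send one packet, on any of the arcs leaving its group;
\item a processor may receive from one of the arcs entering its group;
\item an arc carries at most one packet.
\end{itemize}
Packets are indivisible and are never combined. Between transmissions they wait
in the local memory of a processor. Our routings need room for a constant
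number of packets per processor.

Mei and Rizzi \cite{mr} showed that $2\lceil d/g\rceil$ slots are enough for
every permutation of the processors. This bound has been regarded as optimal
in the worst case \cite{mr,online} and, to our knowledge, has not been
improved. It is always an even number, because packets travel in batches and
each batch takes two slots. A count of the available arcs, however, only forces
$\lceil2d/g\rceil$ slots. For $d>g$ the two numbers differ, by one, precisely
when $0<d\bmod g\le g/2$.

In this paper we show that the smaller number is the right one for all but
$O(g^{3/4})$ of these residues. For instance, three slots route every
permutation when $d\le3g/2-O(g^{3/4})$, while the earlier bound asks for four as
soon as $d>g$. For $g\ge5$ and $d\ge g^3/8$ we settle all the residues, and find
that a parity obstruction costs one slot at $g/2$. We then turn from the worst
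case to individual permutations, and come within an additive $O(t^{3/4})$ of the
optimum $t$.

\section{Definition of the Problem and Related Work}

Let $\pi$ be a permutation of the processors, known in advance. Processor $i$
starts with one packet, which must reach processor $\pi(i)$. We write
$\opt(\pi)$ for the least number of slots in which this can be done, and
$T(d,g)$ for the maximum of $\opt(\pi)$ over all $\pi$.

Sahni \cite{s00a,s00b} obtained the bound $2\lceil d/g\rceil$ for hypercube and
mesh moves, vector reversal and BPC permutations, and the bound
$\lceil d/g\rceil$ for matrix transpose. The main theorem of \cite{mr} states
that $T(1,g)\le1$ and $T(d,g)\le2\lceil d/g\rceil$, with a routing computable in
polynomial time. That routing is within a factor of two of $\opt(\pi)$ when
$\pi$ has no fixed point. The same bound, again a multiple of two, appears for
the congested clique in the work of Dolev, Lenzen and Peled
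\cite[Corollary~3.4]{dlp}. Later work on POPS routing concerns the online
problem, where $\pi$ is not known in advance; see \cite{online}.

Proposition~2 of \cite{mr} asserts that $2\lceil d/g\rceil$ slots are necessary
whenever $\pi$ maps every group onto a different group. The rounding in this
statement is incorrect: the two groups of a $\POPS(3,2)$ can exchange their
packets directly in three slots. Proposition~\ref{prop:lower} below gives a
corrected bound.

One step of our construction joins prescribed pairs of groups by arc-disjoint
paths. Its undirected relative is the terminal-pairability problem for complete
graphs \cite{gmm}. There, Gir\~ao and M\'esz\'aros \cite{gm} found a parity
obstruction based on triangles, and our lower bound at the residue $g/2$ is in
the same spirit. The difficulty in our upper bound is that many packets may
share both their source and their destination group. Kahn and Kayll \cite{kk}
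overcome a similar difficulty, for asymptotically optimal hypergraph covers, by
means of random matchings in graphs. We use a local search, which gives a
polynomial error term at every group. It borrows the device of cutting
alternating paths into short pieces, as in the rounding of matchings by Chekuri,
Vondr\'ak and Zenklusen \cite{cvz}.

\section{Routing Permutations in the POPS Network}

The \emph{demand graph} $G$ of $\pi$ is the bipartite multigraph with a source
node and a destination node for each group, and an edge for each packet. We
identify packets with edges. The graph $G$ is $d$-regular. Regular subgraphs are
always understood to be spanning. We make repeated use of K\"onig's theorem
\cite{konig}: a bipartite multigraph of maximum degree at most $\Delta$ splits
into $\Delta$ matchings. The basic step of \cite{mr} can be put as follows.

\begin{fact}\label{fact:two}
If $d\ge g$, the packets of a $g$-regular subgraph of $G$ can be routed in two
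slots.
\end{fact}

Indeed, split the subgraph into perfect matchings $M_h$, one for each group $h$.
The packets of $M_h$ go to distinct processors of $h$ in the first slot, and to
their destinations in the second.

Our aim is to route a subgraph of degree close to $3g/2$ in three slots. In the
middle slot, some arcs will have to carry first hops while the others carry
second hops. The following notion decides which arcs do which.

A \emph{route} is a packet together with a group $h$, its \emph{hub}. If the
packet goes from group $a$ to group $b$, the route \emph{occupies} its
\emph{first arc} $(a,h)$ and its \emph{second arc} $(h,b)$. These coincide only
when $a=h=b$, and then the route is \emph{degenerate}. A \emph{packing} is a set
$N$ of routes, no two of which share a packet or an arc. For a node $v$ of $G$,
let $\deg_N(v)$ be the number of packets of $N$ incident with $v$.

\begin{proposition}\label{prop:three}
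Let $H$ be a $(g+k)$-regular subgraph of $G$. If some packing $N$ of packets of
$H$ satisfies $k\le\deg_N(v)\le2k$ for every node $v$, then all the packets of
$H$ can be routed in three slots.
\end{proposition}

\begin{proof}
The packets of $H$ outside $N$ form a graph of maximum degree at most $g$. Split
it into matchings $M_h$, one for each group. The packets of degenerate routes of
$N$ are sent directly in slot~2. Let $H_h$ consist of $M_h$ and of the packets
of the other routes of $N$ with hub $h$. All the packets of $H_h$ will be relayed
in group $h$.

The graph $H_h$ is a union of two matchings. Orient each of its paths and cycles
consistently, and let every node of degree two pick its outgoing edge. No edge is
picked twice. A packet picked by its destination is \emph{early}, and moves in
slots 1 and~2. A packet picked by its source is \emph{late}, and moves in slots 2
and~3. The others are \emph{ordinary}, and move in slots 1 and~3.

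In $H_h$, every source has at most one packet that is not late, and every
destination has at most one that is not early. Hence no arc is used twice in
slot~1 or in slot~3. If a late packet uses $(a,h)$ in slot~2, then source $a$ has
degree two in $H_h$, so $(a,h)$ is the first arc of a nondegenerate route of $N$.
Likewise, an early packet uses in slot~2 the second arc of a nondegenerate route
of $N$. Since $N$ is a packing and each node picks at most one edge of $H_h$, no
arc is used twice in slot~2 either.

It remains to choose the relaying processors in each group $h$. Let $e$, $l$ and
$m$ be the numbers of early, late and ordinary packets of $H_h$. Let $U$ be the
set of processors of $h$ whose own packet departs in slot~2, and $V$ the set of
those whose final packet arrives in slot~2. By the previous paragraph,
$|U|$ and $|V|$ are bounded by degrees of $N$, hence by $2k$. Counting the arcs
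at $h$ in each slot shows that
\[
e+m,\qquad l+m,\qquad e+|U|,\qquad l+|V|
\]
are all at most $g$. As $d\ge g+k$, both numbers
\[
\alpha=\max(0,m+e+|U|-d),\qquad \beta=\max(0,m+l+|V|-d)
\]
are at most $k$, and at most $\max(0,m-k)$. Thus $\alpha+\beta\le m$. Also,
$\alpha\le|U|$ and $\beta\le|V|$. We can therefore choose a set $W$ of $m$
processors of $h$ with $|W\cap U|\ge\alpha$ and $|W\cap V|\ge\beta$, which gives
$|W\cup U|\le d-e$ and $|W\cup V|\le d-l$. Relay the ordinary packets at distinct
processors of $W$, the early ones at distinct processors outside $W\cup U$, and
the late ones at distinct processors outside $W\cup V$. Then no processor sends
twice, or receives twice, in one slot.
\end{proof}

\subsection{Permutation Routing: Getting to a Packing}

We construct packings in three ways. The first is enough when $k$ is small.

\begin{proposition}\label{prop:quarter}
If $k\le g/4$, every $k$-regular subgraph of $G$ is the set of packets of a
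packing.
\end{proposition}

\begin{proof}
Label each group $a$ with two bits $(a_1,a_2)$, using each of the four labels at
least $k$ times. Split the subgraph into $k$ matchings. A packet of the $j$th
matching, going from $a$ to $b$, takes as its hub the $j$th group $h$ with
$h_2=a_1$ and $h_1\ne b_2$. Every first arc $(x,y)$ has $x_1=y_2$, and every
second arc $(x,y)$ has $x_1\ne y_2$. Packets with the same hub lie in the same
matching, so they share neither a first nor a second arc.
\end{proof}

The second construction reaches every $k<g/2$, for demands of a special form.
Given a permutation $\sigma$ of the groups, define a permutation of the arcs by
\[
\varphi_\sigma(a,h)=(h,\sigma(a)).
\]
A route from $a$ to $\sigma(a)$ occupies an arc with tail $a$ and its image
under $\varphi_\sigma$. The orbits of $\varphi_\sigma$ are read off from the
identity $\varphi_\sigma^2(a,h)=(\sigma(a),\sigma(h))$.

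\begin{fact}\label{fact:orbits}
Let $X$ be a cycle of $\sigma$, of length $x$.
\begin{enumerate}
\item If $Y$ is another cycle, of length $y$, the arcs between $X$ and $Y$ form
orbits of length $2\,\mathrm{lcm}(x,y)$, with tails alternately in $X$ and $Y$.
\item Identify $X$ with $\mathbb Z_x$ so that $\sigma(a)=a+1$. Then
$\varphi_\sigma$ maps an arc $(a,h)$ inside $X$, of difference $\delta=h-a$, to
one of difference $1-\delta$.
\end{enumerate}
An orbit of odd length thus requires $x$ odd and $\delta=(x+1)/2$. In particular,
each group is the tail of at most one arc lying in such an orbit.
\end{fact}

\begin{proposition}\label{prop:perm}
Let $k<g/2$, and let $\sigma$ be a permutation of the groups. A set consisting of
$k$ packets from $a$ to $\sigma(a)$, for every group $a$, is the set of packets
of a packing.
\end{proposition}

\begin{proof}
It is enough to select first arcs, at least $k$ with each tail, so that no
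selected arc is mapped by $\varphi_\sigma$ to a different selected arc.

Inside a cycle $X$ of length $x$, select all the arcs of difference
$1,\dots,\lfloor x/2\rfloor$. Their images have differences
$0,-1,\dots,1-\lfloor x/2\rfloor$, so no conflict arises. When $x$ is odd, the
difference $(x+1)/2$ is untouched, and we may still select one \emph{spare} arc
of that difference, with a tail of our choice. Each group of $X$ needs
$k-\lfloor x/2\rfloor$ further arcs, if this number is positive.

Call \emph{run of length $j$} in $X$ a multiset
$\{a,\sigma(a),\dots,\sigma^{j-1}(a)\}$ with $a\in X$. A run remains a run if we
add every element of $X$ the same number of times. We shall make the tails of the
further arcs form, in each $X$, a run of length at least
$x(k-\lfloor x/2\rfloor)$, which proves the claim.

Consider two cycles $X\ne Y$, and let $\ell=\mathrm{lcm}(x,y)$. To \emph{give} an
orbit between them to $X$ is to select its $\ell$ arcs with tail in $X$. These
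tails cover $X$ uniformly. We may give all the orbits to one cycle, which then
gets $xy$ arcs. We may also share them. For $0<j<xy$, write $j=i\ell+r$ with
$1\le r\le\ell$, and give $i$ orbits to $X$. In the next orbit select $r$
successive arcs with tail in $X$, together with the $\max(0,\ell-r-1)$ successive
arcs with tail in $Y$ that are not next to any of them. Give the remaining orbits
to $Y$. In this way $X$ gets a run of length $j$ \emph{starting wherever we
wish}, and $Y$ gets some run of length at least $xy-j-1$.

Now choose integers $j_{XY}\ge0$ such that
\[
j_{XY}+j_{YX}=xy,\qquad
\sum_{Y\ne X}j_{XY}\ge\lfloor x(g-x)/2\rfloor .
\]
They exist by the integrality of network flows, since $j_{XY}=xy/2$ is a
fractional solution. Call $\{X,Y\}$ \emph{shared} if $0<j_{XY}<xy$. If the shared
pairs contain a circuit, we can shift the values around it, preserving all the
sums, until one pair is no longer shared. So we may assume that the shared pairs
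form a forest.

For each pair that is not shared, give all the orbits to the cycle with value
$xy$. Root each tree of the forest, and process it from the root down. When $X$
is reached, the pair with its parent, if any, has supplied a run in $X$, at most
one shorter than the corresponding value. For each child $Y$ in turn, share the
orbits with $j=j_{XY}$ so as to continue this run. In the end $X$ has a run of
length at least $\lfloor x(g-x)/2\rfloor-1$.

Recall that $k\le(g-1)/2$. If $x$ is even, this length is at least
$x(g-1-x)/2\ge x(k-x/2)$. If $x$ is odd, the spare arc extends the run to length
at least $\lfloor x(g-x)/2\rfloor\ge x(k-(x-1)/2)$.
\end{proof}

The third construction handles arbitrary demands, by improving a packing a few
routes at a time. From now on, all the constants hidden in $O(\cdot)$ are
absolute. Put
\[
L=\lceil g^{1/4}\rceil,\qquad \rho=\lceil g/L\rceil .
\]
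Let $N$ be a packing of packets of a subgraph $H$ of $G$, and call \emph{free}
the packets of $H$ outside $N$. An \emph{exchange} is a packing $A$ of at most
$L$ free packets. It \emph{displaces} the routes of $N$ that share an arc with
it, of which there are at most $2L$. Deleting these routes and adding $A$ gives a
new packing $N_A$.

\begin{proposition}\label{prop:exchange}
Suppose that each node $v$ is incident with $p(v)\le P$ free packets, where
$P\le g$ is an integer. There is a random list of at most $3g^3$ exchanges such
that:
\begin{enumerate}
\item[(a)] each route of $N$ is displaced by at most $2P+\rho$ exchanges of the
list;
\item[(b)] for each node $v$, the expected sum of $\deg_A(v)$ over the exchanges
$A$ of the list is at least $g\,p(v)-O(g^{7/4})$.
\end{enumerate}
\end{proposition}

\begin{proof}
A free packet from $a$ to $b$ is \emph{heavy} if at least $L$ free packets go
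from $a$ to $b$, and \emph{light} otherwise. Let $R=2P+\rho\le3g$ and $K=2L+2$.

We build an auxiliary multigraph whose vertices are arranged in $R$ layers, each
containing one copy of every arc. In every layer, the two arcs of each
nondegenerate route of $N$ are joined by an \emph{old} edge. We shall add a
matching of \emph{new} edges. Each new edge is labelled with a nondegenerate
route of a free packet, and joins copies of the two arcs of that route, possibly
in different layers. No route is used twice as a label. The components of the
graph are therefore paths and cycles.

A vertex is \emph{open} if it meets no new edge. A component has at most two
open vertices. An arc is occupied by at most $2P$ routes of free packets, so it
always has at least $\rho$ open copies. We maintain the following property.
\begin{quote}
$(*)$ No connected subgraph on at most $K$ vertices contains two copies of the
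same arc, or two new edges whose labels have the same light packet.
\end{quote}

\emph{Heavy packets.} Split the free packets into $P$ matchings, and extend the
$j$th matching arbitrarily to a permutation $\sigma_j$ of the groups. Along each
orbit of $\varphi_{\sigma_j}$ of even length, assign the ordered pairs
$(u,\varphi_{\sigma_j}(u))$ alternately to layers $2j-1$ and $2j$. Whenever such
a pair consists of the first and second arcs of a route of a heavy packet of the
$j$th matching, add the corresponding new edge in the assigned layer. These edges
form a matching. Property $(*)$ holds, as every component lies in one layer and
no light packet has been used. By Fact~\ref{fact:orbits}, at least $g-1$ of the
$g$ routes of each heavy packet are now labels.

\emph{Light packets.} Add new edges between open vertices, labelled with unused
nondegenerate routes of light packets, as long as this is possible without
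violating $(*)$. Call \emph{missing} the nondegenerate routes of light packets
that are still unused at the end. We claim that the packets at any node $v$ have
$O(gL^3)$ missing routes in all.

An open vertex is an end of a path component. Its \emph{view} is the subpath
formed by the first $K$ vertices from that end, or the whole path if it is
shorter. For each hub $h$, fix an open copy $z_h$ of the arc $(a,h)$ if $v$ is
the source $a$, and of the arc $(h,b)$ if $v$ is the destination $b$. Consider a
missing route with hub $h$ whose packet $e$ is incident with $v$, and let $u$ be
its other arc. For every open copy $z$ of $u$, adding the edge $z_hz$ would
violate $(*)$. A violating subgraph would lie in the union of this edge and the
views of $z_h$ and $z$, and neither view contains a violation by itself. Hence
one of the following holds:
\begin{enumerate}
\item $e$ occurs in a label in the view of $z_h$;
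\item $e$ occurs in a label in the view of $z$;
\item some arc has a copy in each view, or some light packet occurs in a label in
each view.
\end{enumerate}
So either the route satisfies (1), or at least $\rho/2$ open copies of $u$
satisfy (2), or at least $\rho/2$ of them satisfy (3). We count the routes of
each kind.

For each $h$, there are at most $K$ routes of the first kind.

A fixed packet $e$ occurs in at most $g$ labels, hence in the views of at most
$2g$ open vertices. Its routes with different hubs have different arcs $u$. Thus
$e$ has at most $2g/(\rho/2)\le4L$ routes of the second kind.

Finally, fix $h$. The view of $z_h$ involves at most $K$ arcs, each with $R$
copies, and at most $K$ light packets, each in at most $g$ labels. So at most
$2K(R+g)\le8Kg$ open vertices satisfy (3), and at most $8Kg/(\rho/2)\le16KL$ arcs
$u$ arise from routes of the third kind. The node $v$ and the arc $u$ determine
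both ends of the packet, and fewer than $L$ light packets have those ends. This
leaves at most $16KL^2$ routes of the third kind for each $h$.

The total is at most $g(K+4L+16KL^2)=O(gL^3)$, as claimed. Each packet has at most
one degenerate route. Altogether, at least $g\,p(v)-O(g^{7/4})$ new edges are
labelled with routes of packets at $v$.

\emph{Cutting.} In each component with $s>L$ new edges, number these edges
$0,\dots,s-1$ in their order along the component. Choose $i$ uniformly modulo
$s$, and delete those numbered $i,i+L,\dots,i+(\lceil s/L\rceil-1)L$ modulo $s$.
Each new edge is deleted with probability at most $2/L$.

There remain at most $g^2R\le3g^3$ components. Each has at most $L$ new edges,
and so at most $K$ vertices. By $(*)$, its labels occupy disjoint arcs and repeat
no light packet. They may repeat heavy packets, but these can be replaced with
distinct free packets having the same ends, since at least $L$ are available.
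Every component thus yields an exchange, and these exchanges form our list.

The deletions cost at most $2g^2/L=O(g^{7/4})$ labels at $v$ in expectation,
which gives (b). In each layer, the copies of the arcs of a given route of $N$ lie
in a single component, because old edges are never deleted. At most $R$
components can therefore displace that route, which gives (a).
\end{proof}

\begin{theorem}\label{thm:packing}
There is an absolute constant $C>0$ such that, if $g/4\le k\le g/2-Cg^{3/4}$,
every $2k$-regular subgraph $H$ of $G$ contains the packets of a packing $N$ with
$\deg_N(v)\ge k$ for all nodes $v$.
\end{theorem}

\begin{proof}
The hypothesis implies $g\ge(4C)^4$. Taking $C$ large, we may thus assume that
$\eta:=2L/\sqrt g\le1$. For a packing $N$ of packets of $H$, put
\[
\mu_v=\exp\bigl(-\deg_N(v)/\sqrt g\bigr),\qquad \Phi(N)=\sum_v\mu_v .
\]
We show that, if the minimum degree $\delta$ of $N$ is less than $k$, some
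exchange decreases $\Phi$. A packing that minimizes $\Phi$ is then as required.

Write $\deg_N(v)=\delta+y_v$ and $P=2k-\delta$. Node $v$ has $P-y_v$ free packets,
and $g/4<P\le g$. Suppose that an exchange $A$ adds $\alpha_v$ packets at $v$ and
displaces $\beta_v$. Then $|\alpha_v-\beta_v|\le2L$, and the inequality
$e^s\le1+s+s^2$, valid for $|s|\le1$, gives
\[
\sqrt g\,\bigl(\Phi(N_A)-\Phi(N)\bigr)
\le\sum_v\mu_v\bigl((1+\eta)\beta_v-(1-\eta)\alpha_v\bigr).
\]
Let $E$ be the expected sum of the left-hand side over the list of
Proposition~\ref{prop:exchange}. Since $\eta=O(g^{-1/4})$, $\rho=O(g^{3/4})$ and
$\deg_N(v)\le g$, we have
\begin{align*}
E&\le\sum_v\mu_v\bigl(2P(\delta+y_v)-g(P-y_v)+O(g^{7/4})\bigr)\\
&\le\Phi(N)\bigl(-P(g-2\delta)+O(g^{7/4})\bigr)+3g\sum_v\mu_vy_v .
\end{align*}
By the concavity of the logarithm, and because $\Phi(N)\ge e^{-\delta/\sqrt g}$,
\[
\sum_v\frac{\mu_v}{\Phi(N)}\,\frac{y_v}{\sqrt g}
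\le\ln\sum_v\frac{\mu_v\,e^{y_v/\sqrt g}}{\Phi(N)}
=\ln\frac{2g\,e^{-\delta/\sqrt g}}{\Phi(N)}\le\ln(2g).
\]
The last term in the bound on $E$ is therefore at most
$3g^{3/2}\ln(2g)\,\Phi(N)=O(g^{7/4})\,\Phi(N)$. On the other hand,
$P(g-2\delta)\ge Cg^{7/4}/2$. For $C$ large enough, we get $E\le-g^{7/4}\Phi(N)$.
As the list has at most $3g^3$ members, some exchange $A$ satisfies
\begin{equation}\label{eqn:drop}
\Phi(N_A)\le\bigl(1-\tfrac13g^{-7/4}\bigr)\,\Phi(N).
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}\label{rem:time}
The packing of Theorem~\ref{thm:packing} can be found in deterministic polynomial
time. The auxiliary graph is built greedily, and we can try every value of $i$ in
every component to find the best exchange. Since $e^{-\sqrt g}\le\Phi\le2g$,
inequality~(\ref{eqn:drop}) shows that $O(g^{9/4})$ exchanges suffice. The proofs
of Propositions~\ref{prop:three}--\ref{prop:perm} are polynomial-time
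constructions as they stand.
\end{remark}

\subsection{Permutation Routing: the Main Theorem}

We can now assemble the routing. Let $C$ be the constant of
Theorem~\ref{thm:packing}.

\begin{theorem}\label{thm:main}
Let $d=qg+k$, with integers $q\ge1$ and $0<k<g/2$. A permutation $\pi$ can be
routed on a $\POPS(d,g)$ network in
\[
2q+1=\lceil2d/g\rceil=2\lceil d/g\rceil-1
\]
slots, by a routing computable in polynomial time, provided that at least one of
the following holds:
\begin{enumerate}
\item[(i)] $k\le g/2-Cg^{3/4}$;
\item[(ii)] $k\le g/4$;
\item[(iii)] $d>(k-1)(g+1)^2/4$, which is the case whenever $d\ge g^3/8$;
\item[(iv)] $\pi$ maps every group onto a group.
\end{enumerate}
\end{theorem}

\begin{proof}
We first find a regular subgraph $G_0$ of $G$, of degree $k$ or $2k$, containing
the packets of a packing whose degrees all lie between $k$ and $2k$. By K\"onig's
theorem, $G$ has regular subgraphs of every degree up to $d$. In case (ii), apply
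Proposition~\ref{prop:quarter} to one of degree $k$. In case (i) with $k>g/4$,
apply Theorem~\ref{thm:packing} to one of degree $2k$. In case (iv), apply
Proposition~\ref{prop:perm}.

Proposition~\ref{prop:perm} also settles case (iii), once we find a permutation
$\sigma$ such that at least $k$ packets go from $a$ to $\sigma(a)$ for every $a$.
Suppose there is none. By Hall's theorem, there are a set $X$ of sources and a set
$Y$ of destinations, with $|X|+|Y|=g+1$, such that at most $k-1$ packets join any
node of $X$ to any node of $Y$. The number of packets from $X$ to $Y$ is at least
$d|X|-d(g-|Y|)=d$, and at most $(k-1)|X||Y|\le(k-1)(g+1)^2/4$. This contradicts
(iii). The last assertion of (iii) follows from
$(k-1)(g+1)^2/4\le(g-3)(g+1)^2/8<g^3/8$.

The packets outside $G_0$ form a regular graph, which splits into perfect
matchings. Add some of them to $G_0$ to obtain a $(g+k)$-regular graph, and route
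this graph in three slots by Proposition~\ref{prop:three}. The other $(q-1)g$
matchings take $2(q-1)$ slots by Fact~\ref{fact:two}. The running time follows
from Remark~\ref{rem:time}.
\end{proof}

\subsection{Optimality}

The number of slots in Theorem~\ref{thm:main} cannot be lowered in the worst case,
and for $g\ge5$ the hypothesis $k<g/2$ cannot be relaxed to $k\le g/2$. The first
part of the next proof is the counting argument of \cite{s00b,mr}.

\begin{proposition}\label{prop:lower}
Let $\sigma$ be a permutation of the groups without fixed points, and let $\pi$
map each group $a$ onto $\sigma(a)$. Then $\opt(\pi)\ge\lceil2d/g\rceil$. If
$\sigma$ has a cycle of length three and $2d/g$ is an odd integer, then
$\opt(\pi)\ge2d/g+1$.
\end{proposition}

\begin{proof}
Take a routing with $t$ slots. For each packet starting in group $a$, choose a
simple path from $a$ to $\sigma(a)$ among the arcs that carried it. Each arc lies
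on at most $t$ of these $dg$ paths. Give weight two to the arcs $(a,\sigma(a))$,
and weight one to all other arcs between distinct groups. The total weight is
$g^2$, and every path has weight at least two. Hence $tg^2\ge2dg$.

Suppose that $t=2d/g$. Then every path has weight exactly two, and every arc
between distinct groups lies on exactly $t$ paths. Let $X$ be a cycle of $\sigma$
of length three, and call \emph{reverse} the three arcs $(\sigma(a),a)$ with
$a\in X$. A path containing a reverse arc has the form $b,h,\sigma(b)$. Both ends
of the reverse arc are in $X$, so $b$, $h$ and $\sigma(b)$ are the three groups of
$X$, and both arcs of the path are reverse. The number $3t$ of uses of reverse
arcs is therefore even, and so is $t$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $d\ge g\ge2$ and $k=d\bmod g$.
\begin{enumerate}
\item $T(d,g)=\lceil2d/g\rceil$, except possibly when
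$\max(g/4,\;g/2-Cg^{3/4})<k\le g/2$.
\item If $d\ge g^3/8$ and $k\ne g/2$, then $T(d,g)=\lceil2d/g\rceil$.
\item If $g\ge5$ and $k=g/2$, then $T(d,g)=2d/g+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:lower}. For the third one, take
$\sigma$ with two cycles, of lengths $3$ and $g-3$. The upper bounds follow from
Theorem~\ref{thm:main} when $0<k<g/2$, and from the bound $2\lceil d/g\rceil$ of
\cite{mr} otherwise.
\end{proof}

A particular permutation may be much easier than the worst one, as matrix
transpose shows. Our last result replaces the factor of two of \cite{mr} with a
factor that tends to one as the optimum grows, and it allows fixed points. Linear
programming followed by the rounding of Beck and Fiala \cite{bf} and Karp et al.\
\cite{klrtvv} was used by Srinivasan and Teo \cite{st} to approximate packet
routing within a constant factor in general networks. To lose only a lower order
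term, we first shorten the paths by means of random intermediate groups, in the
manner of Valiant \cite{valiant}.

\begin{theorem}\label{thm:approx}
There is a deterministic polynomial-time algorithm that routes any permutation
$\pi$ on any $\POPS(d,g)$ network in $\opt(\pi)+O(\opt(\pi)^{3/4})$ slots.
\end{theorem}

\begin{proof}
Ignore the packets with $\pi(i)=i$, and assume that some packet remains. A
\emph{fractional routing} assigns to each packet a probability distribution on
walks, with at least one arc, from its source group to its destination group. The
\emph{load} of an arc is the expected total number of its traversals. By solving a
multicommodity flow problem, find a fractional routing on polynomially many walks,
each of at most $g$ arcs, that minimizes the maximum load. Let $\lambda$ be this
maximum, rounded up. An optimal routing contains a simple path or cycle for each
packet, so $1\le\lambda\le\opt(\pi)$. Put
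\[
\ell=\lceil\lambda^{1/4}\rceil,\qquad \Lambda=2\ell+2,\qquad
S=\lceil\lambda^{1/2}\rceil .
\]

\emph{Shortening.} Replace each walk $v_0,\dots,v_m$ with $m>2\ell$ by
\[
v_0,\dots,v_i,\;h,\;v_{m-i},\dots,v_m,
\]
where $i\in\{1,\dots,\ell\}$ and the group $h$ are uniform and independent. The
arcs leaving a group $a$ had total load at most $g\lambda$. So the expected number
of shortened walks with $v_i=a$ is at most $g\lambda/\ell$, and these add at most
$\lambda/\ell$ to each arc $(a,h)$. The same holds for the arcs $(h,v_{m-i})$.
All walks now have at most $\Lambda$ arcs, and all loads are at most
$\lambda'=\lambda(1+2/\ell)$.

\emph{Rounding.} Divide time into phases. An \emph{option} for a packet is one of
its walks together with a starting phase $s\in\{1,\dots,S\}$. It uses the $j$th
arc of the walk in phase $s+j-1$. Choosing $s$ uniformly gives weights on the
options that sum to one for each packet, and put load at most $\lambda'/S$ on each
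pair (arc, phase). An option uses at most $\Lambda$ such pairs.

Suppose that $f>0$ weights lie strictly between zero and one. At most $f/2$
packets have such fractional options, and fewer than $f/2$ pairs are used by more
than $2\Lambda$ fractional options. Hence some nonzero change of the fractional
weights preserves the sums for these packets and the loads of these pairs. Move in
that direction until a further weight reaches zero or one, and repeat. The load of
a pair changes only after at most $2\Lambda$ fractional options are left on it.
We end with one option per packet, and with at most
$w=\lfloor\lambda'/S\rfloor+2\Lambda=O(\lambda^{1/2})$ packets on each pair.

\emph{Scheduling.} If $d<2gw$, the routing of \cite{mr} takes at most
$4w=O(\lambda^{1/2})$ slots, and we use it. Otherwise, let each phase last $w$
slots, during which every arc carries its packets in any order. The number of
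slots is at most
\[
(S+\Lambda)(\lambda'/S+2\Lambda)=\lambda+O(\lambda^{3/4}).
\]
We choose the relaying processors so that none sends twice, or receives twice, in
one phase. This holds for the initial departures and the final arrivals, as $\pi$
is a permutation. Treat the intermediate stops one at a time. Suppose that a packet
enters a group in phase $j$ and leaves it in phase $j+1$. Fewer than $gw$ other
packets enter that group in phase $j$, and fewer than $gw$ others leave it in
phase $j+1$. Since $d\ge2gw$, some processor of the group is available for both
transmissions.
\end{proof}

\section{Conclusion}

Letting one slot carry both first and second hops lowers the cost of permutation
routing from $2\lceil d/g\rceil$ to the worst-case optimal $\lceil2d/g\rceil$, for
$d\ge g\ge2$ and all but $O(g^{3/4})$ values of $d\bmod g$. For each $g\ge5$,
Corollary~\ref{cor:exact} determines $T(d,g)$ for all but finitely many $d$.
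Moreover, every single permutation can be routed, in polynomial time, within a
lower order term of its own optimum.

We have not determined $T(d,g)$ when $d>g$, $0<d\bmod g<g/2$ and conditions
(i)--(iii) of Theorem~\ref{thm:main} all fail, nor have we treated the residue
$g/2$ for $g\le4$. In these cases $T(d,g)$ is either $\lceil2d/g\rceil$ or one
more. We conjecture that Theorem~\ref{thm:main} holds without any of the conditions
(i)--(iv).

\end{document}
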